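\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{claim}{Claim}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{\bf Understanding Local Steps in Federated Learning:\\ Optimal Rates under Client-Level Differential Privacy}
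\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local update steps were introduced in Federated Learning (FL) to save communication. Whether they also improve the best accuracy attainable under client-level differential privacy has remained unclear, since existing analyses of clipped FedAvg essentially recover the rates of private SGD. In this paper, we show that they do, and we determine by how much. Consider stateless clients with smooth, strongly convex losses of condition number $\kappa$, and $Q\lesssim\sqrt\kappa$ local steps per round. If the losses share a minimizer, then in high dimension $d$ the number of clients necessary and sufficient to reduce the error from $R$ to $r$ is
\[
\Theta\Big(\sqrt{\kappa\, d\,\ln(R/r)\ln(1/\delta)}\,\big/\,(Q\epsilon)\Big).
\]
We obtain the corresponding formula, again up to universal constants, for every level of heterogeneity at the optimum. The upper bound uses a new clipping operation based on stopped local training. The lower bound covers every protocol whose broadcasts are private, even with a trusted server and a superpolynomial number of rounds. In particular, no choice of clipping rule, momentum, error feedback or noise correlation can replace local steps.
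\end{abstract}

\section{Introduction}

In \emph{Federated Learning} (FL), a server repeatedly broadcasts a model, and each client improves it by $Q$ steps on its own data. The standard way to obtain client-level \emph{differential privacy} (DP) \cite{dwork} is DP-FedAvg \cite{geyer,mcmahan}, which clips the resulting update differences and perturbs their average. For $Q=1$ this is DP-SGD \cite{abadi}, with clients in the role of samples.

Zhang, Chen, Hong, Wu and Yi \cite{zhang} began the rigorous study of this clipping operation. They showed on quadratics that it behaves quite differently once $Q>1$, and argued that local steps should reduce both the communication and the privacy noise. However, their final rate assumes a threshold so large that nothing is clipped, and it equals the rate of DP-SGD. This leaves a basic question open. \emph{If communication is free, can local steps give an accuracy that no one-step method can reach at the same privacy level, and how much is each step worth?}

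Under a uniform gradient bound, the answer for convex losses is negative, because noisy SGD is already minimax optimal up to logarithms \cite{bst}. But such a bound also removes the need for clipping. We answer the question for strongly convex losses whose gradients are controlled only at the optimum.

\medskip
\noindent{\bf Contributions.} Our results are the following.

\noindent{\bf 1)} We design a clipping operation in which a client trains until its average gradient is small. Its bias does not depend on how widely the norms of the clients' updates are spread.

\noindent{\bf 2)} We analyze the resulting algorithm. The part of its client requirement that depends on the condition number decreases as $1/Q$. We also show that ordinary difference clipping gains a factor $\sqrt Q$, down to an error floor set by the heterogeneity.

\noindent{\bf 3)} Our main result is a matching lower bound for \emph{all} protocols with $Q$ local steps. For $Q\lesssim\sqrt\kappa$ it determines the required number of clients up to a universal constant (Corollary~\ref{cor:clients}).

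We are not aware of an earlier result showing that local steps improve the optimal privacy-utility trade-off itself, as opposed to the communication cost or the guarantee of a particular algorithm.

\subsection{Preliminaries \& Related Work}

We consider $N$ clients and the problem
\[
\min_{x\in\R^d}\Big[f(x)\triangleq\frac1N\sum_{i=1}^N f_i(x)\Big],
\]
where each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. For accuracy guarantees, we assume that the minimizer $x^\star$ satisfies, for some $k\in[2,\infty]$,
\begin{equation}\label{eq:class}
\norm{x^\star}\le R,\qquad \Big(\frac1N\sum_{i=1}^N\norm{\nabla f_i(x^\star)}^k\Big)^{1/k}\le\zeta .
\end{equation}
The case $k=2$ is the usual heterogeneity at the optimum, $k=\infty$ refers to the maximum over clients, and $\zeta=0$ is the interpolation regime. All these parameters are public.

\begin{defn}\label{def:protocol}
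A \emph{$Q$-step protocol} with $T$ rounds operates as follows.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item In round $t$, the server broadcasts a message $\pi_t$, which is any randomized function of what it has seen.
\item Each client $i$ then queries $(f_i,\nabla f_i)$ at up to $Q$ successive points of $\R^d$. A query may depend on $i$, on $\pi_1,\dots,\pi_t$, on fresh coins for this round, and on the client's earlier answers in this round. The server sees all coins, queries and answers.
\item After round $T$, the server broadcasts its output $\pi_{T+1}=\hat x$.
\end{itemize}
The protocol is \emph{$(\epsilon,\delta)$-private} if its transcript $\Pi=(\pi_1,\dots,\pi_{T+1})$ satisfies
\[
\PP(\Pi\in\mathcal S)\le e^\epsilon\,\PP(\Pi'\in\mathcal S)+\delta
\]
for every event $\mathcal S$, where $\Pi'$ is the transcript after one client's loss is replaced. As usual, privacy is required for all $L$-smooth, $\mu$-strongly convex inputs, whether or not \eqref{eq:class} holds.
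\end{defn}

Two features of cross-device FL \cite{kairouz} are built into this definition: broadcasts are public, and local training uses no private memory from earlier rounds. Client sampling, secure aggregation and distributed noise can all be simulated by the server. Methods that evaluate gradients only at released models are one-step protocols even if their clients keep state, because the server can keep that state for them. This includes adaptive clipping, momentum, error feedback \cite{islamov} and correlated noise \cite{ftrl}.

Throughout, $\epsilon\le1$ and $\delta\le1/e$. We write $\clip(v,c)=v\min\{1,c/\norm v\}$. The symbols $C$ and $c_0$ denote large and small positive universal constants that may change between occurrences. Our rates depend on two numbers:
\begin{equation}\label{eq:beta}
\beta=\frac{\sqrt{d\ln(1/\delta)}}{N\epsilon},\qquad \nu=\frac{\kappa\beta^2}{Q^2}.
\end{equation}

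\underline{Local steps and clipping:} Without privacy, local steps can provably save rounds \cite{proxskip}. With privacy, the closest work is that of Das et al.\ \cite{das}, who analyze DP-FedAvg on smooth convex losses without a gradient bound. Under further assumptions, they show that local steps can improve their upper bound by a constant factor. Li et al.\ \cite{li} analyze per-sample and per-update clipping at arbitrary thresholds. For sample-level privacy, Auddy et al.\ \cite{auddy} prove a minimax bound for federated estimation, which a one-step method nearly attains.

\underline{Private optimization beyond worst-case gradient bounds:} Asi et al.\ \cite{asi22} obtain nearly exponential rates under interpolation, with a sample requirement at least linear in $\kappa$. They assume growth only of the population loss, which is weaker than our assumption. The exponent $1-1/k$ in our rates is familiar from heavy-tailed optimization \cite{alt}, where moments are bounded over the whole domain. Both \cite{asi22} and \cite{lowy} replace clipping by the Lipschitz extension $\inf_y\{f_i(y)+c\norm{x-y}\}$, which requires solving an inner problem. Our clipping operation is motivated by this extension but uses only $Q$ gradients. Our shrinking-ball schedule follows the localization technique of \cite{fkt,asi22}.

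\underline{Lower bounds:} Menart and Nikolov \cite{mn} bound the number of gradient \emph{calls} made by optimizers that see only private oracle responses. We bound the number of \emph{clients}, and the number of calls enters only logarithmically, through a condition on $d$. Our proof builds on the max-of-affine functions of Nemirovski and Yudin \cite{ny}, their local smoothing \cite{gn}, and random hidden directions \cite{ws}. On the privacy side it uses fingerprinting \cite{buv,dssuv} and the duplication argument of Steinke and Ullman \cite{su}.

\section{Clipping with Local Steps}

Difference clipping shortens each update by a different factor. As observed in \cite{zhang}, this reweights the clients and moves the solution. Local training offers another way to shorten a message: as training goes on, the average gradient along the path becomes small.

Algorithm~\ref{alg:local} uses this idea. It runs an accelerated method, in the form given by Tseng \cite{tseng}, and stops as soon as the largest displacement so far is small relative to the total stepsize. It rescales only if its $Q$ steps run out. Since accelerated iterates can turn back, it combines the last update with the longest one. For $Q=1$ it returns the clipped gradient.

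\begin{algorithm}[t]
\small
\begin{algorithmic}[1]
\STATE Input: loss $F$, model $x$, threshold $c$. Set $y_0=z_0=x$, $a_q=\frac{q}{2L}$, $A_q=\frac{q(q+1)}{4L}$
\FOR{$q=1,\dots,Q$ {\it (iteration)}}
\STATE $w_q=(A_{q-1}y_{q-1}+a_qz_{q-1})/A_q$,\quad $z_q=z_{q-1}-a_q\nabla F(w_q)$,\quad $y_q=(A_{q-1}y_{q-1}+a_qz_q)/A_q$
\STATE Update difference: $\Delta_q=x-z_q$,\quad $s_q=\max_{j\le q}\norm{\Delta_j}$
\IF{$s_q\le cA_q$ or $q=Q$}
\STATE Pick $j\le q$ with $\norm{\Delta_j}=s_q$ and {\bf return} $m=\dfrac{\Delta_j+(1-A_j/A_q)\Delta_q}{\max\{A_q,\ s_q/c\}}$
\ENDIF
\ENDFOR
\end{algorithmic}
\caption{Clipping by Stopped Local Training}\label{alg:local}
\end{algorithm}

The first claim is the standard guarantee of the accelerated method, written in terms of the update difference.

\begin{claim}\label{cl:agd}
If $F$ is convex and $L$-smooth, then for all $q$ and all $v\in\R^d$,
\begin{equation}\label{eq:agd}
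\lin{\Delta_q,x-v}\ge\tfrac12\norm{\Delta_q}^2+A_q\big(F(y_q)-F(v)\big).
\end{equation}
\end{claim}
\noindent{\bf Proof.} Let $g=\nabla F(w_q)$. We have $y_q-w_q=-a_q^2g/A_q$ and $La_q^2\le A_q$. Smoothness and then convexity give
\[
A_qF(y_q)\le A_qF(w_q)-\tfrac12a_q^2\norm g^2\le A_{q-1}F(y_{q-1})+a_qF(v)+a_q\lin{g,z_{q-1}-v}-\tfrac12a_q^2\norm g^2 .
\]
The last two terms sum to $\frac12\norm{z_{q-1}-v}^2-\frac12\norm{z_q-v}^2$. Summing over the iterations gives
\[
A_q(F(y_q)-F(v))\le\tfrac12\norm{x-v}^2-\tfrac12\norm{x-v-\Delta_q}^2,
\]
which is \eqref{eq:agd}. \hfill$\blacksquare$

\begin{claim}\label{cl:bias}
The output of Algorithm~\ref{alg:local} always satisfies $\norm m\le2c$. Suppose that $F$ is $L$-smooth and $\mu$-strongly convex, and let $e=x-x^\star$ and $g=\nabla F(x^\star)$. If $\norm e\le2r$, $b\ge2\mu r$ and $c\ge12b+5\sqrt{2Lbr}/Q$, then
\begin{equation}\label{eq:bias}
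\lin{m-g,e}\ge\frac\mu2\norm e^2-52\,r\,\norm g\,\mathbf 1\{\norm g>b\}.
\end{equation}
\end{claim}
\noindent{\bf Proof.} Let $q$ be the last iteration, let $s=s_q$, and let $\Delta$ be the numerator of $m$. Then $\norm\Delta\le2s$, so $\norm m\le2c$. Note also that $\frac\mu2\norm e^2\le br$.

If $\norm g>c/12$, then $\norm g>b$ and $\lin{m-g,e}\ge-2r(2c+\norm g)\ge-50r\norm g$, which implies \eqref{eq:bias}. Assume from now on that $\norm g\le c/12$, so that $\norm g+2\mu r\le c/6$.

For $l\le q$, the point $y_l$ is a convex combination of $z_1,\dots,z_l$. Hence $\norm{y_l-x}\le s$, and
\[
F(y_l)-F(x^\star)\ge\lin{g,y_l-x^\star}+\frac\mu2\norm{y_l-x^\star}^2\ge\lin{g,e}+\frac\mu2\norm e^2-\frac{cs}6 .
\]
Apply \eqref{eq:agd} with $v=x^\star$ at the indices $j$ and $q$, with weights $1$ and $1-A_j/A_q$. This gives
\begin{equation}\label{eq:mix}
\lin{\Delta,e}\ge\frac{s^2}2+A_q\Big(\lin{g,e}+\frac\mu2\norm e^2-\frac{cs}6\Big).
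\end{equation}
There are three cases.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item If $s\le cA_q$ and $q=1$, then $m=\nabla F(x)$, and \eqref{eq:bias} follows from strong convexity.
\item If $s\le cA_q$ and $q\ge2$, then $s\ge s_{q-1}>cA_{q-1}\ge cA_q/3$. Dividing \eqref{eq:mix} by $A_q$ gives $\lin{m-g,e}\ge\frac\mu2\norm e^2$.
\item If $s>cA_q$, then $q=Q$ and $m=c\Delta/s$. Since $cA_Q/s<1$, \eqref{eq:mix} gives $\lin{m-g,e}\ge cs/3-2r\norm g$. Moreover $cs/3\ge c^2Q^2/(12L)\ge4br$, which implies \eqref{eq:bias}. \hfill$\blacksquare$
\end{itemize}

\begin{rem}
The vectors $\nabla f_i(x^\star)$ sum to zero. Averaging \eqref{eq:bias} therefore shows that the mean message makes the same progress as a true gradient, up to the contribution of clients that are outliers \emph{at the optimum}. The gradients at $x$ may have very different norms, as large as order $Lr$. Nevertheless, $L$ enters the threshold only through $\sqrt L/Q$.
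\end{rem}

\section{Convergence Analysis of DP-FedStop}

Algorithm~\ref{alg:main}, which we call DP-FedStop, uses these messages in stages. Each stage halves a bound $r$ on the distance to $x^\star$. One last stage converts the distance bound into a bound on the loss. The server needs only the noisy average of the messages, so the algorithm is compatible with secure aggregation.

\begin{algorithm}[t]
\small
\begin{algorithmic}[1]
\STATE {\bf Subroutine} $\mathrm{Stage}(\bar x,r,c,T')$: set $x^0=\bar x$ and $\eta_g=r/(3c\sqrt{T'})$
\FOR{$t=0,\dots,T'-1$ {\it (round)}}
\STATE Broadcast $x^t$; each client $i$ computes $m_i^t$ by Algorithm~\ref{alg:local} with input $(f_i,x^t,c)$
\STATE Let $\bar m^t=\frac1N\sum_im_i^t$ and draw $\omega^t\sim\cN(0,c^2I/d)$
\STATE Let $x^{t+1}$ be the projection of $x^t-\eta_g(\bar m^t+\omega^t)$ onto the ball of radius $r$ around $\bar x$
\ENDFOR
\STATE {\bf return} $\frac1{T'}\sum_{t<T'}x^t$
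\medskip
\STATE {\bf Main:} set $\bar x=0$, $r=R$, $T_0=\lfloor1/(256\beta^2)\rfloor$
\LOOP
\STATE $\chi_r=\max\{1,832\zeta/(\mu r)\}^{k/(k-1)}$,\ \ $b=2\mu r\chi_r$,\ \ $c=12b+5\sqrt{2Lbr}/Q$,\ \ $T_r=\lceil(128c/(\mu r))^2\rceil$
\STATE Exit the loop if $T_r$ more rounds would bring the total above $T_0$
\STATE $\bar x\leftarrow\mathrm{Stage}(\bar x,r,c,T_r)$,\quad $r\leftarrow r/2$
\ENDLOOP
\STATE If $T_0=0$, output $\hat x=0$. Otherwise output $\hat x=\mathrm{Stage}(\bar x,r,\zeta\beta^{-1/k}+2Lr,T_0)$, run with one local step
\end{algorithmic}
\caption{DP-FedStop Algorithm}\label{alg:main}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}[Convergence of DP-FedStop]\label{thm:upper}
Assume \eqref{eq:class}, let $Q\ge1$, and define
\[
\bar r=\underbrace{\frac\zeta\mu\min\{1,\beta+\nu\}^{1-1/k}}_{\text{\rm caused by heterogeneity}}\ +\ \underbrace{R\exp\Big(-\frac{c_0}{\beta^2+\nu}\Big)}_{\text{\rm caused by initialization}} .
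\]
With probability at least $1-N^2e^{-d}$, Algorithm~\ref{alg:main} satisfies
\[
\norm{\hat x-x^\star}\le C\bar r,\qquad f(\hat x)-f(x^\star)\le C(\mu+\beta L)\,\bar r^2 .
\]
\end{theorem}

The condition number enters $\bar r$ only through $\kappa/Q^2$, and it disappears at $Q=\sqrt\kappa$.

Part of this gain is already available with difference clipping. Consider DP-FedAvg, in which client $i$ takes $Q\le\kappa$ gradient steps of size $1/L$ from $x$, reaches $x_i^Q$, and sends $\clip(x-x_i^Q,c)$. We run it inside the loop of Algorithm~\ref{alg:main}, with $c=r\sqrt{2Q/\kappa}$ and $T_r=\lceil2^{19}\kappa/Q\rceil$. We also exit the loop once $r<8\zeta/\mu$, and we output $\hat x=\bar x$.

\begin{theorem}[Convergence of DP-FedAvg]\label{thm:fedavg}
Assume \eqref{eq:class} with $k=\infty$. With probability at least $1-N^2e^{-d}$, this version of DP-FedAvg satisfies
\[
\norm{\hat x-x^\star}\le\frac{8\zeta}\mu+2R\exp\Big(-\frac{c_0Q}{\kappa\beta^2}\Big).
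\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}.

\subsection{Differential Privacy Guarantee}

\begin{theorem}[Privacy]\label{thm:privacy}
Both algorithms are $(\epsilon,\delta)$-private $Q$-step protocols with at most $2T_0$ rounds.
\end{theorem}
\noindent{\bf Proof.} We use three facts about zero-concentrated DP (zCDP) from \cite{bs}. Adding $\cN(0,\sigma^2I)$ to a vector of sensitivity $D$ is $D^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

The schedule does not depend on the data, and $\bar m^t$ has sensitivity at most $4c/N$. Each round is thus $8d/N^2$-zCDP. The total is at most $16dT_0/N^2\le\epsilon^2/(16\ln(1/\delta))$, which implies $(\epsilon,\delta)$-DP. \hfill$\blacksquare$

\section{Lower Bounds for Protocols with Local Steps}

We now show that the dependence on $Q$ in Theorem~\ref{thm:upper} cannot be improved.

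\begin{theorem}[Lower bound]\label{thm:lower}
Let $\delta\le c_0N^{-3}$, let $J\ge1$ be an integer, and suppose that
\begin{equation}\label{eq:dim}
d\ge C\kappa\min\{Q,\sqrt\kappa\}\big(\ln(\kappa T/\delta)+J\big).
\end{equation}
The following hold for every $(\epsilon,\delta)$-private $Q$-step protocol with $T$ rounds.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item Suppose $\beta\le1$, and let $\underline r=\min\big\{R,\ \frac\zeta\mu\min\{1,\beta+\nu\}^{1-1/k}\big\}$. On some input satisfying \eqref{eq:class}, with probability at least $3/4$,
\[
\norm{\hat x-x^\star}\ge c_0\underline r,\qquad f(\hat x)-f(x^\star)\ge c_0(\mu+\beta L)\,\underline r^2 .
\]
If in addition $\nu\ge C$, this holds with $\underline r=R$, even for $\zeta=0$.
\item Suppose $Q\le c_0\sqrt\kappa$ and $\nu J\ge C$. On some input satisfying \eqref{eq:class} with $\zeta=0$, with probability at least $3/4$,
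\[
\norm{\hat x-x^\star}\ge1000^{-J}R .
\]
\end{enumerate}
\end{theorem}

Part (a) matches the heterogeneity term of Theorem~\ref{thm:upper}, in both distance and loss. Part (b), with $J=\lceil C/\nu\rceil$, matches the initialization term up to constants, in front and in the exponent.

The proof is in Appendix~\ref{app:lower}. Its idea is to hide the minimizer $\theta$ behind $Q$ affine pieces of each client's loss. Their slopes are noisy copies of $\theta$, with a total signal-to-noise ratio of order $Q^2/\kappa$. A client uses up all its steps in uncovering these pieces. The server sees them, but it cannot tell the client how to skip them next time, because their noise is that client's private data. The only way forward is to estimate $\theta$ privately from the weak copies, which takes order $\sqrt{\kappa d\ln(1/\delta)}/(Q\epsilon)$ clients. We nest $J$ such obstacles at geometric scales and show that they must share one privacy budget.

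\begin{corollary}[Optimal number of clients]\label{cor:clients}
Let $Q\le c_0\sqrt\kappa$, $r\le c_0R$, $\delta\le c_0N^{-3}$ and $d\ge C\kappa Q\ln\frac{\kappa TR}{\delta r}$. Define $\chi=\max\{1,\zeta/(\mu r)\}^{k/(k-1)}$ and
\begin{equation}\label{eq:Nstar}
N^\star=\frac{\sqrt{d\ln(1/\delta)}}{\epsilon}\bigg(\chi+\frac{\sqrt\kappa}{Q}\sqrt{\chi+\ln\frac Rr}\bigg).
\end{equation}
If $N\ge CN^\star$, DP-FedStop achieves $\norm{\hat x-x^\star}\le r$ with probability at least $0.99$ on every input satisfying \eqref{eq:class}. If $N\le c_0N^\star$, every $(\epsilon,\delta)$-private $Q$-step protocol with $T$ rounds fails to do so with probability at least $3/4$ on some such input.
\end{corollary}
\noindent{\bf Proof.} We have $N^\star/N=\beta\chi+\sqrt{\nu(\chi+\ln(R/r))}$ and $\beta^2\le\nu$. If this ratio is a small enough constant, Theorem~\ref{thm:upper} gives error at most $r$.

Suppose instead that the ratio is large, and take $J=\lceil\log_{1000}(R/r)\rceil-1$. If $\nu J\ge C$, apply Theorem~\ref{thm:lower}(b). Otherwise $\nu\ln(R/r)$ is bounded by a constant, and $\beta^2\le\nu\le1$ because $R/r$ is large. Then $(\beta+\nu)\chi$ must be large. So $\chi>1$ and $\underline r$ is a large multiple of $r$, and part (a) applies. \hfill$\blacksquare$

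\medskip
\noindent{\bf Discussion.} We note three consequences, all under the conditions of Theorem~\ref{thm:lower}.

{\bf 1)} The gap between one step and many steps can be exponential. Let $\zeta=0$ and $\beta=\kappa^{-1/4}$, with $\kappa$ large. Every one-step protocol has worst-case error of order $R$. DP-FedStop with $Q\approx\sqrt\kappa$ has error $O(Re^{-c_0\sqrt\kappa})$, and so does DP-FedAvg with $Q\approx\kappa$. This confirms the advantage over DP-SGD that was suggested in \cite{zhang}.

{\bf 2)} Local steps also help under heterogeneity. For $k=2$ and $\beta,\nu\le1$, the heterogeneity term is of order $\frac\zeta\mu(\sqrt\beta+\sqrt\kappa\,\beta/Q)$. It decreases as $1/Q$ until $Q\approx\sqrt{\kappa\beta}$, and no further local computation can improve it.

{\bf 3)} Rounds cannot substitute for local steps. The lower bound allows $T$ to be exponential in $d/(\kappa Q)$. What matters is the number of successive gradient evaluations that a client makes between two broadcasts.

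\section{Conclusion}

We have determined how local computation trades against client-level privacy for smooth, strongly convex losses. Up to $Q\approx\sqrt\kappa$, taking $Q$ local steps has the same effect on the attainable distance to the optimum as dividing the condition number by $Q^2$.

Our upper bounds use exact local gradients and full participation, and we have not optimized their number of rounds. Our lower bound needs high dimension, and it does not cover clients that resume local training from private memory. The initialization term is shown to be optimal only for $Q\le c_0\sqrt\kappa$, and part (b) does not match the factor $\mu+\beta L$ in the loss bound.

\newpage
\appendix
\section{Appendix}

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:fedavg}}\label{app:upper}

\begin{lemma}\label{lem:stage}
Suppose a stage starts with $\norm{\bar x-x^\star}\le r$ and all messages have norm at most $2c$. Let $e^t=x^t-x^\star$. Then $\norm{e^t}\le2r$, and with probability at least $1-2e^{-d}$,
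\[
\frac1{T'}\sum_{t<T'}\lin{\bar m^t,e^t}\le\frac{8rc}{\sqrt{T'}} .
\]
\end{lemma}
\begin{proof}
The ball contains $x^\star$. Hence $\norm{e^t}\le2r$, and
\[
\norm{e^{t+1}}^2\le\norm{e^t}^2-2\eta_g\lin{\bar m^t+\omega^t,e^t}+\eta_g^2(8c^2+2\norm{\omega^t}^2).
\]
Summing over $t$ gives
\[
\sum_t\lin{\bar m^t,e^t}\le\frac{r^2}{2\eta_g}+\eta_g\Big(4c^2T'+\sum_t\norm{\omega^t}^2\Big)-\sum_t\lin{\omega^t,e^t}.
\]
A chi-square variable with $n$ degrees of freedom exceeds $2n+3d$ with probability at most $e^{-d}$. So $\sum_t\norm{\omega^t}^2\le5c^2T'$ outside an event of that probability. The last sum is a sub-Gaussian martingale with variance proxy $4r^2c^2T'/d$, so it is at least $-rc\sqrt{8T'}$ with probability at least $1-e^{-d}$. Substituting $\eta_g$ gives the bound $(\frac32+3+\sqrt8)\,rc\sqrt{T'}$.
\end{proof}

There are at most $2T_0\le N^2/2$ stages, which accounts for the failure probability in both theorems.

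\medskip
\noindent{\bf Proof of Theorem~\ref{thm:upper}.} Let $g_i=\nabla f_i(x^\star)$. In each stage of the loop,
\[
\frac1N\sum_i\norm{g_i}\,\mathbf 1\{\norm{g_i}>b\}\le\frac{\mu r}{832}.
\]
Indeed, the left side is at most $\zeta$, which suffices if $\chi_r=1$. If $\chi_r>1$, it is at most $\zeta^k/b^{k-1}\le\mu r/832^k$ for finite $k$, and it is zero for $k=\infty$.

Since $\sum_ig_i=0$, Claim~\ref{cl:bias} gives $\lin{\bar m^t,e^t}\ge\frac\mu2\norm{e^t}^2-\frac{\mu r^2}{16}$. By Lemma~\ref{lem:stage} and convexity, the output $\bar x^+$ of the stage satisfies
\[
\frac\mu2\norm{\bar x^+-x^\star}^2\le\frac{\mu r^2}{16}+\frac{8rc}{\sqrt{T_r}}\le\frac{\mu r^2}8 .
\]
So the loop maintains $\norm{\bar x-x^\star}\le r$.

Suppose the loop exits at $r=2^{-n}R$. The lengths of the $n$ completed stages and of the rejected stage sum to at least $1/(256\beta^2)$. We have $T_r\le C(\chi_r^2+\kappa\chi_r/Q^2)$. Once $\chi_r>1$, it at least doubles each time $r$ is halved. Therefore
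\[
1\le C\Big[(n+1)(\beta^2+\nu)+\mathbf 1\{\chi_r>1\}\big(\beta^2\chi_r^2+\nu\chi_r\big)\Big].
\]
Either $n+1\ge c_0/(\beta^2+\nu)$, or else $\chi_r>1$ and $1/\chi_r\le C(\beta+\nu)$. In both cases $r\le C\bar r$, and $\norm{\hat x-x^\star}\le2r$.

It remains to bound the loss. If $T_0=0$, then $\beta>1/16$ and $r=R$, and $f(0)-f(x^\star)\le LR^2/2$ suffices. Otherwise $T_0\ge1/(512\beta^2)$. The messages of the last stage are clipped gradients, and $\norm{\nabla f_i(x^t)}\le\norm{g_i}+2Lr$. Hence
\[
\norm{\bar m^t-\nabla f(x^t)}\le\frac1N\sum_i\big(\norm{g_i}-\zeta\beta^{-1/k}\big)_+\le\zeta\beta^{1-1/k}.
\]
Convexity and Lemma~\ref{lem:stage} now give $f(\hat x)-f(x^\star)\le C(r\zeta\beta^{1-1/k}+\beta Lr^2)\le C(\mu+\beta L)\bar r^2$. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:fedavg}.} Let $\tau=Q/\kappa\le1$, $\Delta=x-x_i^Q$ and $e=x-x^\star$. A gradient step does not increase $f_i$, and it satisfies
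\[
f_i(x_i^q)-f_i(x^\star)\le\tfrac L2\big(\norm{x_i^{q-1}-x^\star}^2-\norm{x_i^q-x^\star}^2\big).
\]
Summing over $q$ and using strong convexity, we obtain
\begin{align*}
\lin{\Delta,e}&\ge\tfrac12\norm\Delta^2+\tfrac QL\big(\tfrac\mu2\norm{e-\Delta}^2-\zeta\norm{e-\Delta}\big)\\
&\ge\tfrac12\norm\Delta^2+\tfrac\tau4\norm{e-\Delta}^2-\tau\zeta^2/\mu^2
\ \ge\ \tfrac14\norm\Delta^2+\tfrac\tau8\norm e^2-\tau\zeta^2/\mu^2 .
\end{align*}
For $\norm e\le2r$, this implies $\lin{\clip(\Delta,c),e}\ge\frac\tau8\norm e^2-\tau\zeta^2/\mu^2$. If clipping occurs, we use here that $c\norm\Delta/4\ge c^2/4\ge\frac\tau8\norm e^2$.

When $r\ge8\zeta/\mu$, Lemma~\ref{lem:stage} gives $\frac\tau8\norm{\bar x^+-x^\star}^2\le\frac{\tau r^2}{64}+\frac{\tau r^2}{64}$, so the stage halves the distance bound. If the loop exits because the rounds run out after $n$ stages, then $n+1\ge c_0\tau/\beta^2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

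Auxiliary notation in this subsection is independent of that in the algorithms. We normalize $\mu=1$ and $L=\kappa$, and rescale at the end. A \emph{Gaussian vector} has law $\cN(0,I/d)$. For such a vector $\xi$ and a unit vector $u$, we use $\PP(|\lin{\xi,u}|>t)\le2e^{-dt^2/2}$ and the exponential concentration of $\norm\xi$ around $1$. Set
\[
\Lambda=\frac{\kappa-1}3,\qquad\varrho=10^{-3},\qquad a_0=10^{-4},\qquad\gamma=10^{-7},\qquad\bar n=\Big\lfloor\frac{\ln(1/\delta)}{4\epsilon}\Big\rfloor .
\]

\subsubsection{The hard instances}

There are $pN$ \emph{informed} clients, of which $n_0$ are \emph{marked}. In part (a) we take $J=1$ and $n_0=\lceil\gamma\beta N\rceil$. In part (b) we take $n_0=0$. The fraction $p$ is chosen in Section~\ref{app:param}. Divide the marked clients, and separately the other informed clients, into as few groups $\Gamma$ of size at most $\bar n$ as possible.

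Uninformed clients hold $\frac12\norm x^2$. All members of a group $\Gamma$ hold
\begin{equation}\label{eq:inst}
f_\Gamma(x)=\tfrac12\norm x^2+p^{-1}h_\Gamma(x)+\psi_\Gamma(x),
\end{equation}
with $h_\Gamma$ and $\psi_\Gamma$ defined below. Let $\theta_j$, $\xi_{\Gamma jq}$ and $\xi_{\Gamma0}$, for $1\le j\le J$ and $1\le q\le Q$, be independent Gaussian vectors.

The term $\psi_\Gamma$ is needed only for the bound on the loss. It is zero for unmarked groups. For a marked group, let $v_{\Gamma0}=a_0\theta_1+\xi_{\Gamma0}$ and
\[
\psi_\Gamma(x)=\frac\Lambda2\Big[\dist\big(x,\{y:\lin{v_{\Gamma0},y}\ge a_0/2\}\big)^2+(\norm x-2)_+^2\Big].
\]

\noindent{\bf Linear instance.} Here $J=1$, $pN=n_0$ and $h_\Gamma(x)=-\lin{v_{\Gamma0},x}/a_0$. We put $\alpha=1$ and $u_1(y)=y$.

\medskip
\noindent{\bf Chain instance.} Here we require
\begin{equation}\label{eq:K}
K\triangleq p\Lambda\ge10^9Q^2 .
\end{equation}
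Put $\alpha=K/(K+1)$, $G=\frac15\sqrt{K/Q}$, $a=4/G$ and $v_{\Gamma jq}=a\theta_j+\xi_{\Gamma jq}$. Omitting the index $\Gamma$, define $H_{J+1}=0$ and, for $j=J,\dots,1$,
\begin{align*}
W(u)&=10\norm u-20,\\
\ell_{jq}(u)&=2-q/Q-G\lin{v_{jq},u}=2-q/Q-4\lin{\theta_j,u}-G\lin{\xi_{jq},u},\\
I_j(u)&=-\alpha\lin{\theta_j,u}+\varrho^2H_{j+1}\big((u-\theta_j)/\varrho\big),\\
H_j&=\max\{W,\ell_{j1},\dots,\ell_{jQ},I_j\}.
\end{align*}
Let $h_\Gamma(x)=\min_y\{H_1(y)+\frac K2\norm{y-x}^2\}$ be the Moreau envelope of $H_1$. It is convex and $K$-smooth. Its gradient is $K(x-y)$, where the minimizer $y$ is called the proximal point of $x$.

The coordinate used at level $j$, and the affine function accumulated before that level, are
\[
u_j(y)=\varrho^{1-j}\Big(y-\sum_{l<j}\varrho^{l-1}\theta_l\Big),\qquad B_j(y)=-\alpha\sum_{l<j}\varrho^{2(l-1)}\lin{\theta_l,u_l(y)} .
\]
For $0\le q\le Q$, let $H^{j,q}$ be the function obtained from $H_1$ by replacing $H_j$ with $\max\{W,\ell_{j1},\dots,\ell_{jq}\}$ in the recursion. Then
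\begin{equation}\label{eq:trunc}
H^{j,q}=\max\big\{H^{j,q-1},\ B_j+\varrho^{2(j-1)}\ell_{jq}\circ u_j\big\}\le H^{j,Q}\le H_1\qquad(1\le q\le Q).
\end{equation}
Let $f_\Gamma^{j,q}$ be \eqref{eq:inst} with $H^{j,q}$ in place of $H_1$.

\medskip
In both instances, all these losses are almost surely $1$-strongly convex and $(1+3\Lambda)=\kappa$-smooth. So the privacy guarantee applies to all of them.

We write $V_j$ for the collection of all vectors $v$ of level $j$ that occur in the instance, counting $v_{\Gamma0}$ in level $1$. Define the \emph{scores}
\[
S_{\Gamma j}=a\sum_{q=1}^Q\xi_{\Gamma jq}+a_0\xi_{\Gamma0},\qquad S_j=\sum_\Gamma S_{\Gamma j}.
\]
The first term of $S_{\Gamma j}$ is present only in the chain instance, and the second only for marked groups. Then $S_{\Gamma j}\sim\cN(0,s_\Gamma^2I/d)$, where $s_\Gamma^2\le10^{-6}$ because $Qa^2=400Q^2/K$.

\subsubsection{The minimizer}

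We say that a point $y$ is \emph{blind} to $\xi_{\Gamma jq}$ if
\[
G\,|\lin{\xi_{\Gamma jq},u_j(y)}|\le\norm{u_j(y)}/(50Q).
\]
If $u_j(y)$ is independent of $\xi_{\Gamma jq}$, this fails with probability at most $2e^{-d/(200KQ)}$.

Let $y^\star=\sum_j\varrho^{j-1}\theta_j$. Let $\cE$ be the event that the following hold for all indices:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $0.99\le\norm{\theta_j}\le1.01$, every vector $v$ has norm at most $2$, and $|\lin{\xi_{\Gamma0},\theta_1}|\le a_0/10$;
\item in the chain instance, $y^\star$ is blind to every $\xi_{\Gamma jq}$;
\item in the linear instance, $\bar\xi=n_0^{-1}\sum_\Gamma|\Gamma|\,\xi_{\Gamma0}$ has norm at most $a_0^2/100$.
\end{itemize}
The vector $\bar\xi$ is a Gaussian vector times a factor whose square is at most $\bar n/n_0\le\sqrt{\ln(1/\delta)/d}/(4\gamma)$. So \eqref{eq:dim} and a union bound give $\PP(\cE^c)\le\delta$.

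\begin{lemma}\label{lem:min}
On $\cE$, we have $\norm{u_j(x^\star/\alpha)-\theta_j}\le0.002$ for all $j$, and $\psi_\Gamma(x^\star)=0$ for all $\Gamma$. Moreover \eqref{eq:class} holds with $R=2$ and $\zeta=Cp^{1/k-1}$. In the chain instance with $p=1$, it holds with $\zeta=0$.
\end{lemma}
\begin{proof}
First omit the terms $\psi_\Gamma$. In the linear instance the minimizer is $x^\star=\theta_1+\bar\xi/a_0$.

In the chain instance, $\norm{u_j(y^\star)-\theta_j}\le1.01\varrho/(1-\varrho)\le0.002$. At $u=u_j(y^\star)$ we thus have $0.978\le\lin{\theta_j,u}\le1.023$. Using blindness and $H_{j+1}\ge-20$, we get
\[
W(u)\le-9,\qquad\ell_{jq}(u)\le-1.8,\qquad I_j(u)\ge-1.03 .
\]
Hence $H_1=B_{J+1}$ near $y^\star$, with gradient $-\alpha y^\star=K(\alpha y^\star-y^\star)$. So $y^\star$ is the proximal point of $\alpha y^\star$, and $\nabla h_\Gamma(\alpha y^\star)=-\alpha y^\star$ for every group. It follows that $x^\star=\alpha y^\star$, and that informed clients have gradient $(1-1/p)x^\star$ there.

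In both instances $\norm{x^\star}<2$ and $\lin{v_{\Gamma0},x^\star}>a_0/2$. So the nonnegative terms $\psi_\Gamma$ vanish near $x^\star$ and do not change the minimizer. The gradients at $x^\star$ have norm at most $C/p$ for informed clients and at most $2$ for the others, which gives the bound on $\zeta$.
\end{proof}

\subsubsection{Each query reveals one piece}

This subsection concerns the chain instance. Fix a level $j$. Given the broadcasts and its coins, the \emph{ideal run} of a client of $\Gamma$ in a round is the run in which its $q$-th query is answered using $f_\Gamma^{j,q}$. With its $q$-th query $X$ we associate the \emph{probe points}
\[
y_\lambda=\argmin_y\Big\{(1-\lambda)H^{j,q-1}(y)+\lambda B_j(y)+\frac K2\norm{y-X}^2\Big\},\qquad\lambda\in\{0,\varrho^J,2\varrho^J,\dots,1\}.
\]
Their \emph{directions} are the vectors $u_j(y_\lambda)/\norm{u_j(y_\lambda)}$, with $0/0=0$. For fixed broadcasts and coins, these points do not depend on $\xi_{\Gamma jq'}$ for $q'\ge q$, or on $\xi_{\Gamma j'q'}$ for $j'>j$. We call those vectors \emph{unseen} at query $q$.

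The ideal run is \emph{good} if every probe point $y_\lambda$ of every query satisfies two conditions:
\begin{enumerate}[label=(G\arabic*),leftmargin=*,itemsep=0pt]
\item its direction has inner product at most $1/50$ with $\theta_j$;
\item it is blind to all vectors that are unseen at that query.
\end{enumerate}

\begin{lemma}\label{lem:local}
On $\cE$, if the ideal run is good, then the runs on $f_\Gamma$ and on $f_\Gamma^{j,Q}$ with the same broadcasts and coins both coincide with it.
\end{lemma}
\begin{proof}
Let $X$ be the $q$-th query, and let $y$ be its proximal point for $H^{j,q}$. We will show that $H^{j,q}(y)=H_1(y)$. By \eqref{eq:trunc}, $y$ is then also the proximal point for $H^{j,Q}$ and for $H_1$. The three envelopes therefore have the same value and gradient at $X$, and the lemma follows by induction on $q$.

On $\cE$, induction on the level shows that $W$, all $\ell_{j'q'}$, all $I_{j'}$ and all truncations $H^{j,q}$ are $2G$-Lipschitz. The function $B_j$ is $G$-Lipschitz.

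\emph{The point $y$ is close to a probe point.} By \eqref{eq:trunc} and the subdifferential rule for a maximum, there is $\lambda'\in[0,1]$ such that $y$ minimizes
\[
(1-\lambda')H^{j,q-1}+\lambda'\big(B_j+\varrho^{2(j-1)}\ell_{jq}\circ u_j\big)+\tfrac K2\norm{\cdot-X}^2 .
\]
Choose a grid value $\lambda$ within $\varrho^J$ of $\lambda'$. This objective differs from the one defining $y_\lambda$ by a function with Lipschitz constant at most $3G\varrho^J+2G\varrho^{j-1}\le3G\varrho^{j-1}$. Both objectives are $K$-strongly convex, so $\norm{y-y_\lambda}\le3G\varrho^{j-1}/K$. With $u=u_j(y_\lambda)$, this reads
\begin{equation}\label{eq:close}
\norm{u_j(y)-u}\le3G/K .
\end{equation}

\emph{The omitted pieces are inactive at $u$.} By (G2), every piece $\ell_{j'q'}$ with an unseen vector is at most $2+4.06\norm{u'}$ at $u'=u_{j'}(y_\lambda)$. Also, if $H_{j'+1}\le10\norm{\cdot}+2$ at $u_{j'+1}(y_\lambda)$, then
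\begin{equation}\label{eq:inner}
I_{j'}(u')\le-\alpha\lin{\theta_{j'},u'}+0.01\norm{u'}+0.011 .
\end{equation}
Downward induction gives $H_{j'}(u')\le10\norm{u'}+2$ for all $j'>j$. So \eqref{eq:inner} holds for $j'=j$ as well.

If $\norm u>5$, these bounds show that $W(u)$ exceeds $I_j(u)$, and every $\ell_{jq'}(u)$ with $q'>q$, by more than $1$. If $\norm u\le5$, then $\lin{\theta_j,u}\le0.1$ by (G1), and $G|\lin{\xi_{jq'},u}|\le0.1/Q$ for $q'\ge q$ by (G2). Hence
\[
\ell_{jq}(u)-\ell_{jq'}(u)\ge0.8/Q\quad(q'>q),\qquad\ell_{jq}(u)-I_j(u)\ge1-0.301-0.1-0.061>0.5 .
\]
In either case, $\max\{W,\ell_{j1},\dots,\ell_{jq}\}$ exceeds every omitted piece at $u$ by at least $1/(2Q)$. By \eqref{eq:close}, moving to $u_j(y)$ changes these differences by at most $12G^2/K=0.48/Q$. Thus $H^{j,q}(y)=H_1(y)$.
\end{proof}

\subsubsection{Private broadcasts do not let a client skip pieces}

Let $\Pi$ be the transcript on the true input. Let $\Pi_j$ be the transcript, with the same protocol coins, on the \emph{surrogate} input in which each $f_\Gamma$ is replaced by $f_\Gamma^{j,Q}$. In the linear instance, let $\Pi_1=\Pi$. In both cases $\Pi_j$ is a function of $\theta_1,\dots,\theta_{j-1}$, of $V_1,\dots,V_j$ and of the coins. In particular, it depends on $\theta_j$ only through $V_j$.

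Let $\Pi^\Gamma$ and $\Pi_j^\Gamma$ be the corresponding transcripts after all vectors $\xi$ of group $\Gamma$ are replaced by independent copies. Condition on all randomness external to the protocol. Since $e^{\bar n\epsilon}\le\delta^{-1/4}$, group privacy gives, for every function $\phi$ with values in $[0,D]$,
\begin{equation}\label{eq:group}
\E\,\phi(\Pi)\le\delta^{-1/4}\,\E\,\phi(\Pi^\Gamma)+|\Gamma|\,\delta^{3/4}D .
\end{equation}
The same holds for $\Pi_j$ and $\Pi_j^\Gamma$. Here $\phi$ and $D$ may depend on the conditioned variables.

From a transcript $\pi$ we now build an ordered list $\cL_j(\pi)$ of directions that clients could explore. Let $M=\lceil\exp(4\cdot10^{-6}d)\rceil$. For each round $t=1,\dots,T$ and each informed client, simulate $M$ independent ideal runs with broadcasts $\pi_1,\dots,\pi_t$. Each simulation uses fresh coins and fresh vectors $\xi$. It uses the true $\theta_1,\dots,\theta_{j-1}$, but \emph{replaces $\theta_j$ by zero}. Append the directions of all its probe points. As the single entry of round $T+1$, append the direction of $u_j(\hat x/\alpha)$. In the linear instance the list consists of this last entry alone.

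The simulation seeds are independent of everything else, and the same seeds are used for every $\pi$. A round is \emph{quiet} if none of its entries has inner product above $1/50$ with $\theta_j$.

\begin{lemma}\label{lem:quiet}
Consider the chain instance and the execution that produces $\Pi_j$. The probability that $\cE$ holds and some client's ideal run in some quiet round is not good is at most $3N\delta^{3/4}$.
\end{lemma}
\begin{proof}
Condition on $\theta_1,\dots,\theta_J$. We may assume $\norm{\theta_j}\le1.01$. Fix a group $\Gamma$. For $i\in\Gamma$, let $b_{it}(\pi)$ be the probability, over the client's round-$t$ coins only, that round $t$ is quiet and its ideal run is not good. This depends on $\pi_1,\dots,\pi_t$, on the seeds and on the group's vectors $\xi$. Let $b(\pi)=\sum_{i\in\Gamma}\sum_{t\le T}b_{it}(\pi)$.

First fix $\pi$, and average over the seeds and the group's vectors. Let $P_1$ be the probability that the client's ideal run violates (G1). Let $P_0$ be the probability that one simulated run has a direction whose inner product with $\theta_j$ exceeds $1/50$. The two experiments differ only in the means of the level-$j$ vectors $v$. Their likelihood ratio has second moment $\exp(ds_\Gamma^2\norm{\theta_j}^2)$ under the simulation. By Cauchy--Schwarz, $P_1\le e^{10^{-6}d}\sqrt{P_0}$. The simulations are independent of the client's run. So the round is quiet and (G1) fails with probability at most
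\[
P_1(1-P_0)^M\le e^{10^{-6}d}/\sqrt M\le e^{-10^{-6}d}.
\]
For (G2), we take a union bound over probe points and unseen vectors. Together with \eqref{eq:dim}, this gives
\[
\E\,b(\pi)\le NT\Big(e^{-10^{-6}d}+2JQ^2(\varrho^{-J}+1)\,e^{-d/(200KQ)}\Big)\le\delta^3 .
\]

The transcript $\Pi_j^\Gamma$ is independent of the seeds and of the group's original vectors $\xi$. By Markov's inequality, $\PP(b(\Pi_j^\Gamma)>\delta)\le\delta^2$. Then \eqref{eq:group} gives $\PP(b(\Pi_j)>\delta)\le2|\Gamma|\delta^{3/4}$.

Finally, the coins of round $t$ are fresh. So $b_{it}(\Pi_j)$ is the conditional probability of the corresponding failure, given the data, the seeds and the execution up to broadcast $t$. The probability that some failure occurs in $\Gamma$ while $b(\Pi_j)\le\delta$ is therefore at most
\[
\E\sum_t\sum_{i\in\Gamma}b_{it}(\Pi_j)\,\mathbf 1\Big\{\sum_{t'\le t}\sum_{i'\in\Gamma}b_{i't'}(\Pi_j)\le\delta\Big\}\le\delta .
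\]
Summing over the groups proves the lemma.
\end{proof}

\subsubsection{The levels share one privacy budget}

\begin{lemma}\label{lem:finger}
Let $\Xi=\sqrt{\ln(1/\delta)/(Jd)}\,\sum_\Gamma s_\Gamma$. There is a level $j$ such that, with probability at least $1-400\,\Xi-C\delta^{1/24}$, the event $\cE$ holds and the output on the true input satisfies
\begin{equation}\label{eq:miss}
\lin{\theta_j,u_j(\hat x/\alpha)}\le\norm{u_j(\hat x/\alpha)}/50 .
\end{equation}
\end{lemma}
\begin{proof}
We select one entry from each list, using a noisy copy of $\theta_j$. Draw further independent Gaussian vectors $\theta_1',\dots,\theta_J'$. Let $w_j(\pi)$ be the first entry $w$ of $\cL_j(\pi)$ with $\lin{w,\theta_j+\theta_j'}>3/200$, and let $w_j(\pi)=0$ if there is none. Write $w_j=w_j(\Pi)$ and $\tilde w_j=w_j(\Pi_j)$.

Let $\cG_j$ be the event that $\cE$ holds, that the failure in Lemma~\ref{lem:quiet} does not occur, and that $|\lin{w,\theta_j'}|\le1/200$ for every $w\in\cL_j(\Pi_j)$. This list is independent of $\theta_j'$. It has one entry in the linear instance, and at most $1+NTMQ(\varrho^{-J}+1)$ in the chain instance. Each entry violates the last condition with probability at most $2\exp(-1.25\cdot10^{-5}d)$. So \eqref{eq:dim} gives $\PP(\cG_j^c)\le5N\delta^{3/4}$.

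\emph{The true and surrogate selections agree on $\cG_j$.} On this event, any entry with $\lin{w,\theta_j}>1/50$ passes the selection test. So all rounds before that of $\tilde w_j$ are quiet. By Lemma~\ref{lem:local} and induction on the rounds, the two executions coincide up to and including the broadcast from which $\tilde w_j$ is computed. Hence $w_j=\tilde w_j$. If $\tilde w_j=0$, the executions coincide entirely, $w_j=0$, and \eqref{eq:miss} holds. (In the linear instance the two executions are the same by definition.) If $\tilde w_j\ne0$, then
\begin{equation}\label{eq:corr}
\lin{\tilde w_j,\theta_j-\theta_j'}=\lin{\tilde w_j,\theta_j+\theta_j'}-2\lin{\tilde w_j,\theta_j'}\ge1/200 .
\end{equation}

\emph{A nonzero selection is correlated with the score.} The centered vector $\theta_j-\theta_j'-S_j$ has zero covariance with $\theta_j+\theta_j'$, with $\theta_1,\dots,\theta_{j-1}$, and with every vector of $V_1,\dots,V_j$. All of these are jointly Gaussian. Since $\tilde w_j$ is a function of the latter variables, the coins and the seeds, it is independent of $\theta_j-\theta_j'-S_j$. Thus $\E\lin{\tilde w_j,\theta_j-\theta_j'}=\E\lin{\tilde w_j,S_j}$. With \eqref{eq:corr}, this gives
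\begin{equation}\label{eq:lowcorr}
\frac{\PP(\cG_j,\,w_j\ne0)}{200}\le\E\lin{w_j,S_j}+\E\big[(2\norm{S_j}+\norm{\theta_j-\theta_j'})\mathbf 1_{\cG_j^c}\big]\le\E\lin{w_j,S_j}+8\delta^{1/24}.
\end{equation}
The last step uses Cauchy--Schwarz, $\E\norm{S_j}^2\le N$ and $N\le\delta^{-1/3}$.

\emph{Privacy bounds the total correlation.} Concatenate $\mathbf w(\pi)=(w_1(\pi),\dots,w_J(\pi))$ and $\mathbf S_\Gamma=(S_{\Gamma1},\dots,S_{\Gamma J})$. We have $\norm{\mathbf w(\pi)}\le\sqrt J$, and $\mathbf w(\Pi^\Gamma)$ is independent of $\mathbf S_\Gamma$. Given $\mathbf w(\Pi^\Gamma)$, their inner product is a centered normal variable with standard deviation at most $\sigma=s_\Gamma\sqrt{J/d}$. For $z=\sigma\sqrt{\ln(1/\delta)/2}$, it follows that
\[
\E\big(\lin{\mathbf w(\Pi^\Gamma),\mathbf S_\Gamma}-z\big)_+\le\sigma e^{-z^2/(2\sigma^2)}=\sigma\delta^{1/4}.
\]
Apply \eqref{eq:group} to $\phi(\pi)=(\lin{\mathbf w(\pi),\mathbf S_\Gamma}-z)_+$ with $D=\sqrt J\norm{\mathbf S_\Gamma}$. Since $\E D\le J$, we obtain
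\[
\E\lin{\mathbf w(\Pi),\mathbf S_\Gamma}\le z+\sigma+J|\Gamma|\delta^{3/4}\le2s_\Gamma\sqrt{J\ln(1/\delta)/d}+J|\Gamma|\delta^{3/4}.
\]
Summing over groups gives $\frac1J\sum_j\E\lin{w_j,S_j}\le2\Xi+N\delta^{3/4}$. By \eqref{eq:lowcorr}, some level $j$ has $\PP(\cG_j,\,w_j\ne0)\le400\,\Xi+C\delta^{1/24}$. The lemma follows, since \eqref{eq:miss} holds on $\cG_j\cap\{w_j=0\}$.
\end{proof}

\subsubsection{Choice of parameters}\label{app:param}

A set of $n$ clients forms at most $8n\epsilon/\ln(1/\delta)+1$ groups. We also have $n_0\le2\gamma\beta N$, because $\beta N\ge\sqrt d$ is large. In the chain instance, $\Lambda\ge\kappa/4$ and $a\sqrt Q=20Q/\sqrt{p\Lambda}$. These facts and \eqref{eq:dim} give
\[
\Xi\le17\gamma\quad\text{(linear)},\qquad\qquad\Xi\le17\gamma+320\sqrt{p/(\nu J)}\quad\text{(chain)}.
\]
We choose the instance as follows.
\begin{itemize}[leftmargin=*]
\item \emph{Part (a), $\nu<\beta/\gamma^2$.} Use the linear instance. Then $p\ge\gamma\beta\ge\gamma^3(\beta+\nu)/2$.
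\item \emph{Part (a), $\nu\ge\beta/\gamma^2$.} Use the chain instance with $pN=\lceil N\min\{1,\gamma^2\nu\}\rceil$. Then $\beta\le p\le2\gamma^2\nu$, so $pN\ge n_0$. Also $Q^2/(p\kappa)=\beta^2/(p\nu)\le\gamma^2$, which gives \eqref{eq:K}. Here $p\ge c_0\min\{1,\beta+\nu\}$, and $p=1$ if $\nu\ge\gamma^{-2}$.
\item \emph{Part (b).} Use the chain instance with $p=1$. The hypotheses allow us to assume $\nu J\ge\gamma^{-2}$ and $Q\le\gamma\sqrt\kappa$, and the latter gives \eqref{eq:K}.
\end{itemize}
In every case $\Xi\le500\gamma$. By Lemma~\ref{lem:finger}, $\cE$ and \eqref{eq:miss} hold with probability at least $0.9$.

\medskip
\noindent{\bf Distance.} For $u=u_j(\hat x/\alpha)$, inequality \eqref{eq:miss} gives $\norm{u-\theta_j}^2\ge\norm{\theta_j}^2-50^{-2}\ge0.98^2$. By Lemma~\ref{lem:min},
\[
\norm{\hat x-x^\star}=\alpha\varrho^{j-1}\norm{u-u_j(x^\star/\alpha)}\ge0.9\,\varrho^{J-1}.
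\]

\noindent{\bf Loss, in part (a).} By \eqref{eq:group} and the Gaussian tail bound, with probability at least $1-2N\delta^{3/4}$ every marked group satisfies $\lin{\xi_{\Gamma0},\hat x}\le a_0\norm{\hat x}/50$. Together with \eqref{eq:miss}, this shows that either $\norm{\hat x}>5$ or $\lin{v_{\Gamma0},\hat x}\le a_0/5$. In both cases $\psi_\Gamma(\hat x)\ge c_0\Lambda$. The objective without the terms $\psi_\Gamma$ is $1$-strongly convex and is also minimized at $x^\star$. Since $\beta\le1$, we conclude that
\[
f(\hat x)-f(x^\star)\ge\tfrac12(0.9)^2+c_0\gamma\beta\Lambda\ge c_0(1+\beta\kappa).
\]

\noindent{\bf Rescaling.} These conclusions hold together with $\cE$ with probability at least $3/4$, over the instance and the coins. So some fixed instance in $\cE$ gives them with probability at least $3/4$ over the coins alone.

To return to the original units, we apply the argument to the protocol run on the losses $\mu r^2f_i(\cdot/r)$. This multiplies distances by $r$, gradients by $\mu r$ and loss values by $\mu r^2$. For the chain instance with $p=1$, take $r=R/2$. Otherwise take $r=\min\{R/2,\ \zeta p^{1-1/k}/(C\mu)\}$. By Lemma~\ref{lem:min}, the rescaled input satisfies \eqref{eq:class}, and both parts of the theorem follow. \qed

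\end{document}
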